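# A Sharp Sample-Size Threshold for Distance Covariance-Based Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent components can be estimated one at a time by minimizing the empirical distance covariance between a projection of the data and its orthogonal complement. For $d$ sources and $n$ observations, the uniform concentration inequality of Ni and Huo bounds the error of the minimal value by a term of order $d/\sqrt n$. We improve this to $\sqrt d/n$ and show that no further improvement is possible in general.

We then determine the sample size that the method needs. Suppose the sources share a symmetric, finitely supported law whose first nonzero cumulant beyond the variance has order $k$. With $Cd^{k-2}$ observations, all source directions are recovered exactly. With $cd^{k-2}$ observations, the first estimated direction is more than $41^\circ$ from every source, although the minimization is global. The threshold is $d^2$ for binary sources and $d^4$ for an explicit ternary source, and its exponent can be arbitrarily large. Another estimator solves each of these problems with $O(d)$ observations. The same threshold occurs for some sources with smooth densities.

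## 1 Introduction

Many estimators are obtained by optimizing an empirical measure of dependence over a class of transformations. Ni and Huo (2024) proved a uniform concentration inequality for such objectives. They applied it to the method of Matteson and Tsay (2017) for independent component analysis (ICA), which is based on distance covariance (dCov). This paper asks how far that guarantee can be improved, and what the best possible guarantee says about the method.

To state the answer, let $Y\in\mathbb R^d$ be an unknown rotation of a vector of independent standardized sources. For a unit vector $u$, put $P_u=I-uu^T$ and
$$V(u):=\mathcal V^2(u^TY,\,P_uY),$$
where $\mathcal V^2$ is the squared distance covariance. The method minimizes an empirical version $\widehat V$, removes the direction it has found, and repeats. Let $k$ be the order of the first non-Gaussian cumulant of the sources. We prove the following.

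1. *Uniform concentration.* For $n\ge d^2$, we have $\sup_u|\widehat V(u)-V(u)|\le Cn^{-1/2}$, with no dimension factor.
2. *The minimal value.* We have $|\min\widehat V-\min V|\le C\sqrt d/n$, and this order is attained for $d^{5/3}\le n\le cd^{k-2}$.
3. *The estimator.* For finitely supported sources, the method passes from failure at its first step to exact recovery of all sources at
$$n\asymp d^{\,k-2}.$$

The third statement is the main result. Since $k$ is arbitrary, no polynomial in $d$ is a sufficient sample size for all bounded non-Gaussian sources, even if its coefficients may depend on the source law.

Section 2 defines the statistics and the method. Section 3 reviews earlier results. Section 4 states the main theorem, and Section 5 gives the four estimates behind it. Section 6 contains further consequences, Section 7 describes an estimator with linear sample size, and Section 8 concludes. The proofs are in Appendix A.

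## 2 Motivation

Distance covariance vanishes exactly under independence and has no tuning parameter. This makes it an attractive ICA criterion for sources that kurtosis cannot detect. We will see that it is especially costly for such sources.

### 2.1 Definition of distance covariance and its estimators

For a symmetric function $a$ and points $y_1,\dots,y_4$, write $a_{il}=a(y_i,y_l)$ and $\square a=a_{12}+a_{34}-a_{13}-a_{24}$. With independent copies of $Y$ as arguments, set
$$D(a,b):=\tfrac14\,\mathbb E[\square a\,\square b]=\mathbb Ea_{12}b_{12}+\mathbb Ea_{12}\,\mathbb Eb_{12}-2\,\mathbb Ea_{12}b_{13}.\tag{2.1}$$

**Definition 2.1.** Let $a_u(y,y')=|u^T(y-y')|$ and $b_u(y,y')=\|P_u(y-y')\|$, so that $V(u)=D(a_u,b_u)$. From an i.i.d. sample $Y_1,\dots,Y_n$ we form three estimators of $D$.

1. The *unbiased estimator* $\widehat D^U$ averages $\frac14\square a\,\square b$ over quadruples of distinct indices.
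2. The *Matteson–Tsay estimator* $\widehat D^{MT}$ replaces each of the four expectations on the right of (2.1) by its U-statistic.
3. The *biased estimator* $\widehat D^B$ evaluates (2.1) under the empirical law.

The resulting estimators of $V$ are $\widehat V^U$, $\widehat V^{MT}$ and $\widehat V^B$. The symbol $\widehat V$ stands for any one of them.

### 2.2 Distance covariance-based independent component analysis

**Assumption 2.2.** The sources are independent copies of a symmetric variable $S$ with $\mathbb ES^2=1$ and $|S|\le\nu$. The *order* $k$ of $S$ is the least integer above $2$ for which the cumulant $\kappa$ of that order is nonzero.

The order is finite and even. As in Ni and Huo (2024), the observations have identity covariance. The procedure below is rotation equivariant, so we take $Y=(S_1,\dots,S_d)^T$. The source directions are then $\pm e_1,\dots,\pm e_d$.

**Definition 2.3 (Sequential dCov-ICA; Matteson and Tsay, 2017, Equation (7)).** The first direction $\widehat u$ is any global minimizer of $\widehat V$ on the unit sphere. The data are then projected onto $\widehat u^\perp$, and the procedure is repeated in that subspace until one dimension remains.

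Assumption 2.2 is in force throughout, and $d$ is large. Constants $c,C>0$ depend only on $\nu$, $k$ and a lower bound for $|\kappa|$. When $S$ is assumed to be finitely supported, they may depend on its law.

*With high probability* means with probability tending to one as $d\to\infty$, uniformly over the stated range of $n$. A statement containing a constant $C$ holds *overwhelmingly* if, for every $K$, some choice of $C$ makes its failure probability at most $e^{-Kd}$.

## 3 Existing results and their limitation

### 3.1 Ni and Huo (2024)

Matteson and Tsay (2017) proved consistency for fixed $d$; further large-sample theory appears in arXiv:2612.18562. For $\|Y\|\le B$, Corollary 6.2 of Ni and Huo states for the first step that, with probability at least $1-\delta$,
$$|\min\widehat V-\min V|\le B\Big(C_1\sqrt{d/n}+C_2B\sqrt{\ln(2/\delta)/n}\Big).\tag{3.1}$$
Identity covariance forces $B\ge\sqrt d$, so the right side is at least of order $d/\sqrt n$. The bound concerns the minimal value and does not locate the minimizer.

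### 3.2 Auddy and Yuan (2025)

For sources with nonzero excess kurtosis, Auddy and Yuan showed that the optimal sample size for ICA is linear in $d$. They also showed that maximizing the sample kurtosis fails when $n\ll d^2$, and that low-degree polynomial algorithms need about $d^2$ observations. Ricci, Bardone and Goldt (2025) obtained larger requirements for FastICA from a random start. Overfitting in projection pursuit was studied by Bickel, Kur and Nadler (2018). These works do not treat the dCov criterion.

### 3.3 Zhu et al. (2020) and Yan and Zhang (2023)

In high dimensions, Euclidean distances behave to first order like inner products. Zhu et al. used this to show that dCov then mainly measures linear dependence; see also Han and Shen (2021). Yan and Zhang related the moments that a kernel test can detect to the growth of $n$ with $d$, as did Zhang, Zhang and Zhou (2023). We use the same expansion. These results concern one fixed pair of random vectors.

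### 3.4 Need for a new argument

A lower bound on a uniform deviation does not show that a minimizer is wrong, since the objective may also overfit near the truth. One must construct a wrong direction from the data and show that it beats every direction near a source. We know of no earlier result of this kind for dCov-ICA, nor of one that determines its sample size.

## 4 Main result: The sample size of dCov-ICA

### 4.1 Main result

**Theorem 4.1.** Let $S$ be finitely supported and of order $k$. There are constants $c_0,C_0,C>0$ with the following properties.

1. *(Failure.)* Let $\widehat V$ be $\widehat V^U$ or $\widehat V^{MT}$, and let $C_0d^{5/3}\le n\le c_0d^{k-2}$. With high probability, every global minimizer $\widehat u$ satisfies
$$\max_j|\langle\widehat u,e_j\rangle|<3/4.$$
If also $n\ge d^2$, then with high probability $\sum_j\langle\widehat u,e_j\rangle^{k-2}\le Cd/\sqrt n$.
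2. *(Exact recovery.)* Let $n\ge C_0d^{k-2}$. For each of the three estimators, with probability at least $1-e^{-d}$, sequential dCov-ICA returns $e_1,\dots,e_d$ exactly, up to order and signs.

The proof is in Section A.2.

### 4.2 Discussion: Explicit sources

Uniform signs have order $4$, so their threshold is $d^2$. The law
$$\Pr(S=0)=\tfrac23,\qquad \Pr(S=\sqrt3)=\Pr(S=-\sqrt3)=\tfrac16$$
has $\mathbb ES^4=3$ and $\mathbb ES^6=9\neq15$, so its threshold is $d^4$. More generally, the $q$-point Gauss–Hermite law has order $2q$ and threshold $d^{2q-2}$.

When $k\ge6$ and $d^2\ll n\le c_0d^{k-2}$, the estimate is asymptotically orthogonal to every source.

### 4.3 Discussion: Origin of the exponent

The following is a guide to the proof. A direction that spreads its weight over many sources gives a nearly Gaussian projection. For suitable such directions, $V$ is only of order $d^{5/2-k}$.

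There are exponentially many of them, and a choice based on the data lowers $\widehat V$ by order $\sqrt d/n$. No such gain is available near a discrete source, because $V$ grows linearly with the angle there. The two quantities balance at $n\asymp d^{k-2}$.

## 5 Estimates for the empirical distance covariance

Later steps of the procedure involve a subset of the sources. We therefore state the first three results for a fixed set of $m$ coordinates, $2\le m\le d$, with $V$ and $\widehat V$ defined on the unit sphere of $\mathbb R^m$. The proofs are in Sections A.3 to A.6.

### 5.1 Uniform concentration

**Theorem 5.1.** Let $n\ge d$, $W=\widehat V-V$ and
$$\Lambda_m=\sqrt{\frac d{nm}}+\frac dn+\frac{d^2}{n^{3/2}}.$$
For each fixed unit vector $v$ and each $r>0$, overwhelmingly,
$$\sup_{\|u-v\|\le r}|W(u)-W(v)|\le Cr\Lambda_m,\qquad \sup_u|W(u)|\le C\Lambda_m.$$
Moreover, $(\mathbb E|\widehat V^U(e_1)|^4)^{1/4}\le C/n$.

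For $m=d$ and $n\ge d^2$, we have $\Lambda_d\le3n^{-1/2}$.

### 5.2 Directions near a source

Write $u=e_1\cos\theta+w\sin\theta$, where $w\perp e_1$ is a unit vector. The *cap* of $e_1$ is the set where $0\le\theta\le\arccos(3/4)$.

**Proposition 5.2.**

1. For every $p_0>0$ there are $c,\epsilon_0>0$ with the following property. If $\Pr(|S-s_0|\le\epsilon)\ge p_0$ for some $s_0$ and some $0\le\epsilon\le\epsilon_0$, then on the cap, for $\theta>0$,
$$V(u)\ge\frac{c\,\theta^2}{(\theta+\epsilon)\sqrt m}.$$
2. If $S$ is finitely supported and $n\ge Cd^{5/3}$, then overwhelmingly $\widehat V(u)>\widehat V(e_1)$ for all $u\ne e_1$ in the cap.

### 5.3 Directions far from all sources

**Proposition 5.3.** Let $n\ge d^2$. Overwhelmingly, every global minimizer $\widehat u$ of $\widehat V$ satisfies
$$\|\widehat u\|_\infty>3/4\qquad\text{or}\qquad\sum_j\widehat u_j^{\,k-2}\le C\sqrt{md/n}.$$

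### 5.4 A direction that overfits

The next theorem is the core of the lower bound. It does not require finite support.

**Theorem 5.4.** Let $m=d$ and $n\ge d^{5/3}$. With high probability there is a unit vector $u$ with $\|u\|_\infty\le C/\sqrt d$ and
$$\widehat V^U(u)\le-c\,\frac{\sqrt d}{n}+Cd^{5/2-k}.$$

## 6 Applications of the estimates

The three corollaries are proved in Section A.7.

### 6.1 The sharp form of inequality (3.1)

**Corollary 6.1.** For $n\ge d$, with high probability, $|\min\widehat V-\min V|\le C\sqrt d/n$. For $\widehat V^U$ and $\widehat V^{MT}$, and $d^{5/3}\le n\le cd^{k-2}$, with high probability, $|\min\widehat V-\min V|\ge c\sqrt d/n$.

Thus, under Assumption 2.2, (3.1) can be improved by a factor of order $\sqrt{nd}$, and in general by no more.

### 6.2 The biased estimator

The bias of $\widehat V^B$ is itself of order $\sqrt d/n$ and depends on the direction. This leads to a condition on the source. Let $S'$ be an independent copy of $S$.

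**Corollary 6.2.** If $\mathbb E|S-S'|\ge2/\sqrt\pi$, then Theorem 4.1(1) also holds for $\widehat V^B$. Finitely supported sources with this property exist for every even order $k\ge4$.

### 6.3 Sources with smooth densities

Matteson and Tsay assume a continuous distribution. The threshold also occurs in that setting.

**Corollary 6.3.** For every even $k\ge4$ there is a source of order $k$ with a compactly supported $C^\infty$ density, and there are $c_0,C_0,C>0$, such that the following hold with high probability for $\widehat V^U$ and $\widehat V^{MT}$.

1. If $c_0d^2/2\le n\le c_0d^{k-2}$, then $\|\widehat u\|_\infty<3/4$.
2. If $C_0d^{k-2}\le n\le e^d$, then $\widehat u$ is within $C\sqrt{d/n}$ of a source direction.

## 7 An alternative estimator with linear sample size

The cost in Theorem 4.1 comes from the criterion. If computation is ignored, the same problems have an elementary solution.

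**Proposition 7.1.** Suppose $S$ takes exactly $q$ values and $n\ge Cd$. With probability at least $1-e^{-d}$, the only unit vectors $u$ for which $u^TY_1,\dots,u^TY_n$ take at most $q$ distinct values are $\pm e_1,\dots,\pm e_d$.

The proof is in Section A.8.

## 8 Conclusion

The optimal general error bound for the minimal dCov in the first ICA step has order $\sqrt d/n$. Errors of that size already defeat the estimator for symmetric discrete sources until $n$ reaches order $d^{k-2}$. A sharper concentration inequality therefore cannot give the method a guarantee with a fixed polynomial sample size.

Our results concern the sequential method with known covariance. We have not treated joint minimization, empirical prewhitening, the variant based on the probability integral transform, or asymmetric sources. The failure statement leaves open $n<C_0d^{5/3}$, and the biased estimator when $\mathbb E|S-S'|<2/\sqrt\pi$.

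## Appendix A. Technical Proofs

Section A.1 collects the tools. The remaining sections follow the order of the statements. The proofs of the results in Section 5 do not use Theorem 4.1.

### A.1 Preliminary results

For a random variable, $\|\cdot\|_p$ is the $L_p$ norm and $\|\xi\|_{\psi_j}=\sup_{p\ge1}p^{-1/j}\|\xi\|_p$. We write $P_n$ for a sample average and $U_n$ for a U-statistic. Put $T=u^TY$ and $Z=P_uY$; primes on random variables denote independent copies.

We write $a\equiv b$ if $a-b$ has the form $f(y)+f(y')$. In that case $\square a=\square b$.

**Standard inequalities.** Let $p\ge2$. General references are Boucheron, Lugosi and Massart (2013) and de la Peña and Giné (1999).

**(F1) Bernstein.** Let $g$ be a kernel of order at most $4$ with $\mathbb E|g|^j\le j!\,\sigma^2L^{j-2}$ for all $j\ge2$. Then
$$\|U_ng-\mathbb Eg\|_p\le C(\sigma\sqrt{p/n}+Lp/n).$$
One may take $\sigma=L=C\|g\|_{\psi_1}$.

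**(F2) Hanson–Wright** (Rudelson and Vershynin, 2013). Let $\xi$ have independent centered coordinates bounded by $\nu$, and let $A$ have zero diagonal. Then $\|\xi^TA\xi\|_p\le C(\sqrt p\,\|A\|_F+p\|A\|_{\rm op})$.

**(F3) Talagrand.** Let $\xi$ be a centered Hilbert-valued variable with $\|\xi\|\le L$ and $\mathbb E\langle f,\xi\rangle^2\le\sigma^2\|f\|^2$ for all $f$. With probability at least $1-e^{-p}$,
$$\|P_n\xi\|\le C(L/\sqrt n+\sigma\sqrt{p/n}+Lp/n).$$

**(F4) Berry–Esseen.** For a unit vector $w$, the distribution function of $\sum_jw_jS_j$ is within $C\|w\|_\infty$ of the standard normal one.

**(F5) Degenerate parts.** Let $H$ be a symmetric kernel of order $4$ with Hoeffding projections $\pi_jH$. Define $R_n(H)=U_nH-\mathbb EH-4P_n\pi_1H$. Then
$$\|R_n(H)\|_p\le C\Big(\frac pn+\frac{p^2}{n^2}\Big)\min\Big\{\|H\|_{\psi_1}\Big(1+\frac p{\sqrt n}\Big),\ \|H\|_2+\|H\|_\infty\sqrt{\frac pn}\Big\}.$$

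To see this, let $g=\pi_jH$ with $j\in\{2,3,4\}$. Randomization and hypercontractivity (de la Peña and Giné, 1999, Theorems 3.5.3 and 3.2.2) give
$$\|U_ng\|_p\le C(p/n)^{j/2}\|U_n(g^2)\|_{p/2}^{1/2}.$$
By Hoeffding's (1963) averaging argument, $U_n(g^2)$ may be replaced by a mean of $\lfloor n/j\rfloor$ independent copies of $g^2$. The $L_{p/2}$ norm of that mean is at most $C\|g\|_{\psi_1}^2(1+p^2/n)$ by the moment bound for Weibull tails (Latała, 1997). By (F1), it is also at most $C(\|g\|_2^2+\|g\|_\infty^2p/n)$.

**(F6) Maxima and chaining.** The maximum of $e^{Cp}$ variables with $L_p$ norms at most $L$ has $L_p$ norm at most $e^CL$. Hence it exceeds $e^{C+1}L$ with probability at most $e^{-p}$.

Now suppose a continuous process on $\Theta\subset\mathbb R^{2d}$ satisfies $\|X_\vartheta-X_{\vartheta'}\|_p\le L(p/d)^3\|\vartheta-\vartheta'\|$ for all $p\ge d$. Then overwhelmingly its oscillation is at most $CL\operatorname{diam}\Theta$. Indeed, chain through nets of mesh $2^{-j}\operatorname{diam}\Theta$ and size $e^{Cjd}$, and use $p=jd$ at level $j$.

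**Expansion of the distance.** Let $\Delta=Y-Y'$ and $\delta_u=b_u-\sqrt{2m}$. Hoeffding's inequality gives $\big\|\|\Delta\|^2-2m\big\|_{\psi_2}\le C\sqrt m$. We also have
$$\big|b_u-\|\Delta\|\big|\le a_u,\qquad |b_u-b_v|\le|(u-v)^T\Delta|+\|u-v\|\,|v^T\Delta|.$$
Therefore
$$\|a_u\|_{\psi_2}+\|\delta_u\|_{\psi_2}\le C,\qquad\|a_u-a_v\|_{\psi_2}+\|\delta_u-\delta_v\|_{\psi_2}\le C\|u-v\|.\tag{A.1}$$
The identity $2\sqrt{2m}\,b_u=b_u^2+2m-\delta_u^2$ yields
$$b_u\equiv-\frac{\langle Z,Z'\rangle}{\sqrt{2m}}+\rho_u\equiv-\frac{\langle Y,Y'\rangle}{\sqrt{2m}}+\rho^*_u,\qquad\rho_u=-\frac{\delta_u^2}{2\sqrt{2m}},\quad\rho_u^*=-\frac{\delta_u^2+a_u^2}{2\sqrt{2m}}.\tag{A.2}$$

**Comparison of the estimators.** For a symmetric array, let $|a|_n^2=n^{-2}\sum_{i,l}a_{il}^2+n^{-1}\sum_ia_{ii}^2$. Quadruples with a repeated index form a fraction $O(1/n)$ of all quadruples. By Cauchy–Schwarz on each pattern of repetitions, any two of the three estimators of $D(a,b)$ differ by at most $C|a|_n|b|_n/n$.

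By (F1) and a net, the event $\Omega_0=\{\|P_n(YY^T)\|_{\rm op}\le C\}$ holds overwhelmingly for $n\ge d$. On $\Omega_0$ we have $|a_u|_n\le C$, $|b_u|_n\le C\sqrt m$, and $|a_u-a_v|_n+|b_u-b_v|_n\le C\|u-v\|$. By bilinearity, on $\Omega_0$:

> **(A.3)** The difference of any two versions of $\widehat V$ is bounded by $C\sqrt m/n$ and is $(C\sqrt m/n)$-Lipschitz in $u$.

Adding a constant $c$ to the off-diagonal entries of $b$ does not change $\widehat D^U$ or $\widehat D^{MT}$. It adds $c\,\bar a_u/n$ to $\widehat D^B(a_u,b)$, where $\bar a_u=n^{-2}\sum_{i,l}a_u(Y_i,Y_l)$. The off-diagonal part of $\delta_u$ has $|\cdot|_n$-norm $O_P(1)$ uniformly in $u$, because $|\delta_u|\le a_u+\big|\|\Delta\|-\sqrt{2m}\big|$. Hence, for $m=d$ and uniformly in $u$,
$$\widehat V^{MT}=\widehat V^U+O_P(1/n),\qquad\widehat V^B=\widehat V^U+\sqrt{2d}\,\bar a_u/n+O_P(1/n).\tag{A.4}$$

**Feature maps.** We use the Hilbert space form of dCov (Sejdinovic et al., 2013). Fix $u$, and define $\alpha(y)\in L_2(\mathbb R)$ by
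$$\alpha_r(y)=\sqrt2\,\big(1\{u^Ty>r\}-\Pr(T>r)\big).$$
By Schoenberg's theorem there is a centered Hilbert-valued map $\beta$ with $\|\beta(y)-\beta(y')\|^2=2b_u(y,y')$. Then $-\langle\alpha,\alpha'\rangle$ and $-\langle\beta,\beta'\rangle$ are the doubly centered versions of $a_u$ and $b_u$. Also $\|\alpha\|^2\le2(1+|T|)$ and $\|\beta\|^2\le C\sqrt m$.

Let $\chi=\alpha\otimes\beta$, and let $H_u$ be the symmetrization of $\frac14\square a_u\square b_u$. We have
$$\square a_u\square b_u=\big\langle(\alpha_1-\alpha_4)\otimes(\beta_1-\beta_4),\,(\alpha_2-\alpha_3)\otimes(\beta_2-\beta_3)\big\rangle,$$
where here the subscripts label the four arguments. It follows that
$$V=\|\mathbb E\chi\|^2,\qquad\widehat V^B=\|P_n\chi-P_n\alpha\otimes P_n\beta\|^2,\qquad2\pi_1H_u=\langle\mathbb E\chi,\chi\rangle-V.\tag{A.5}$$

The kernel $h=\langle\chi,\chi'\rangle$ has $\|h\|_{\psi_1}\le C$ by (A.1). We claim that
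$$\mathbb E\langle f,\chi\rangle^2\le C\|f\|^2/\sqrt m.\tag{A.6}$$
The best constant in this inequality is the norm of the integral operator with kernel $h$. By (A.2), $h$ is the sum of $\langle\alpha\otimes Y,\alpha'\otimes Y'\rangle/\sqrt{2m}$ and a kernel of $L_2$ norm at most $C/\sqrt m$. For a Hilbert–Schmidt operator $f$, we have $|\langle f,\alpha\otimes Y\rangle|\le\|\alpha\|\,\|fY\|$, which has $\psi_1$ norm at most $C\|f\|_{\rm HS}$. This bounds the operator norm of the first kernel by $C/\sqrt m$ and proves (A.6).

**Integral representations.** Let $\phi$ be the characteristic function of $S$, and put $\varphi(z)=\prod_j\phi(z_j)$. There is $y_0>0$ such that, for $|y|\le y_0$,
$$\phi(y)=e^{-y^2/2+\Psi(y)},\qquad|\Psi(y)|\le y^2/4,\qquad|\Psi''(y)|\le C|y|^{k-2}.$$
Here $\Psi(y)=\sum_{l\ge k,\ l\text{ even}}\lambda_ly^l$, with $|\lambda_l|\le C^l$ and $|\lambda_k|=|\kappa|/k!$.

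We use the identities
$$|y|=\frac1\pi\int_{\mathbb R}\frac{1-\cos sy}{s^2}\,ds,\qquad\|z\|=\frac1{2\sqrt\pi}\int_0^\infty\frac{1-e^{-t\|z\|^2}}{t^{3/2}}\,dt.$$
With $\omega\sim N(0,2tP_u)$, they give
$$V(u)=\frac1{2\pi^{3/2}}\iint I(s,t)\,\frac{ds\,dt}{s^2t^{3/2}},\tag{A.7}$$
where
$$I(s,t)=D\big(\cos(sa_u),e^{-tb_u^2}\big)=\mathbb E_\omega|\varphi(su+\omega)-\varphi(su)\varphi(\omega)|^2.$$

Let $g_t(z)$ be $e^{-t\|z\|^2}$, or $\sqrt{2t}\,w^Tz\,e^{-t\|z\|^2}$ with $\|w\|=1$. Expanding $e^{2t\langle z,z'\rangle}$ shows that $e^{-t\|z-z'\|^2}-g_t(z)g_t(z')$ is positive definite. Consequently
$$V(u)\ge c\int_0^\infty\|\operatorname{Cov}(\alpha,g_t(Z))\|^2\frac{dt}{t^{3/2}},\qquad\|\operatorname{Cov}(\alpha,\xi)\|^2=\frac1\pi\int|\operatorname{Cov}(e^{isT},\xi)|^2\frac{ds}{s^2}.\tag{A.8}$$
The same relations hold for $\widehat V^B$, with empirical covariances.

### A.2 Proof of Theorem 4.1

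*Part 1.* Choose $c_0$ so that the second term in Theorem 5.4 is at most half the absolute value of the first. By (A.4), with high probability $\min\widehat V\le-c\sqrt d/n$.

By Proposition 5.2(2) and $\widehat V(-u)=\widehat V(u)$, every $u$ with $\|u\|_\infty\ge3/4$ has $\widehat V(u)\ge\min_j\widehat V(e_j)$. The fourth-moment bound in Theorem 5.1, together with (A.4), gives $\max_j|\widehat V(e_j)|=O_P(d^{1/4}/n)$. Thus no such $u$ is a minimizer. The last assertion follows from Proposition 5.3.

*Part 2.* Apply Propositions 5.2(2) and 5.3 to every subset of $m\ge2$ coordinates and every cap in it. There are at most $e^{2d}$ events, so all hold with probability at least $1-e^{-d}$.

Every unit vector in $\mathbb R^m$ has $\sum_ju_j^{k-2}\ge m^{2-k/2}$. The second alternative of Proposition 5.3 would therefore force $n\le Cdm^{k-3}\le Cd^{k-2}$, which is false for large $C_0$. So every minimizer lies in a cap, and hence equals a source direction. Its orthogonal complement is again a coordinate subspace, and induction finishes the proof. ∎

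### A.3 Proof of Theorem 5.1

By (A.3) it suffices to treat $\widehat V^U=U_nH_u$. Since $\square b_u=\square\delta_u$, (A.1) gives $\|H_u\|_{\psi_1}\le C$ and $\|H_u-H_v\|_{\psi_1}\le C\|u-v\|$. So (F5) controls $R_n(H_u-H_v)$. We split the first projection using the second expansion in (A.2).

*The remainder.* Both $a_u$ and $|\delta_u|$ are at most $C\sqrt m$. Hence
$$Q=\frac{\square a_u\square\rho_u^*-\square a_v\square\rho_v^*}{\|u-v\|}$$
satisfies $\|Q\|_j\le C\min(j^{3/2}/\sqrt m,\ j)$. Use the first bound for two factors and the second for the other $j-2$. This gives $\mathbb E|Q|^j\le C^jj!/m$. The first projection inherits this bound, so by (F1) its sample average has $L_p$ norm at most $C(\sqrt{p/(nm)}+p/n)$.

*The inner product.* This part is a multiple of $m^{-1/2}\square a_u\,\langle Y_1-Y_4,Y_2-Y_3\rangle$. By the symmetry of $Y$, the conditional expectation of $\square a_u\langle Y_1-Y_4,Y_2-Y_3\rangle$, given that any one argument equals $y$, is a constant plus
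$$2L_u(y),\qquad L_u(y)=\mathbb E\big[|u^T(y-Y')|\,\langle y,Y'\rangle\big].$$

Let $w=(u-v)/\|u-v\|$. At almost every point $z$ of the segment from $v$ to $u$, the derivative of $L_z(y)$ in direction $w$ is
$$(w^Ty)\,\langle y,\mu_1(z^Ty)\rangle-\langle y,\mu_{w^TY'}(z^Ty)\rangle,\qquad\mu_\xi(s)=\mathbb E[\operatorname{sgn}(s-z^TY')\,\xi\,Y'].$$
For $\xi\in\{1,w^TY'\}$, Bessel's inequality gives $\|\mu_\xi(s)\|\le1$ and
$$\|\mu_\xi(s)-\mu_\xi(s')\|^2\le2|F(s)-F(s')|,$$
where $F(s)=\mathbb E[\xi^2\operatorname{sgn}(s-z^TY')]\in[-1,1]$. The curve $\mu_\xi$ therefore has $\epsilon$-covering numbers at most $C\epsilon^{-2}$.

Dudley's entropy bound for the sub-Gaussian process $\mu\mapsto\langle Y,\mu\rangle$ shows that $\sup_s|\langle Y,\mu_\xi(s)\rangle|$ has $\psi_2$ norm at most $C$. Integrating along the segment, we obtain $\|L_u(Y)-L_v(Y)\|_{\psi_1}\le C\|u-v\|$.

Combining these bounds with (F1) and (F5), for all $p\ge d$,
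$$\|W(u)-W(v)\|_p\le C\Lambda_m(p/d)^3\|u-v\|.$$
Now (F6) gives the first claim. At $u=e_1$ we have $\mathbb E\chi=0$, so $\widehat V^U(e_1)=R_n(H_{e_1})$ by (A.5). Applying (F5) with $p=d$ and with $p=4$ gives the other two claims. ∎

### A.4 Proof of Proposition 5.2

*Part 1.* Let $\tilde w=w\cos\theta-e_1\sin\theta$, a unit vector orthogonal to $u$. For a constant $\tau\le1/2$ and $t\in[\tau/m,2\tau/m]$, put
$$N_t=\big\|\operatorname{Cov}\big(\alpha,\ \tilde w^TY\,e^{-t\|Z\|^2}\big)\big\|.$$
By (A.8), $V(u)\ge c\sqrt{\tau/m}\,\inf_tN_t^2$. We will use the bound $\|\operatorname{Cov}(\alpha,\xi)\|\le C\|\xi\|_2$.

*Small angles.* Let $G=w^TY$, and let $X$ consist of the last $m-1$ coordinates of $Y$. Since $\|Z\|^2-\|X\|^2=S_1^2-T^2$, the variable $\xi=Ge^{-t\|X\|^2}$ is within $C\theta$ of $\tilde w^TYe^{-t\|Z\|^2}$ in $L_2$.

By symmetry, $\mathbb E\xi=0$ and $\mu(s):=\mathbb E[\xi\,1\{G>s\}]\ge0$ for all $s$. For $|s|\le1/2$, the Paley–Zygmund inequality gives $\mu(s)\ge\frac12e^{-\nu^2}\Pr(G>\frac12)\ge c$. Since $S_1$ is independent of $X$,
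$$\operatorname{Cov}(1\{T>r\},\xi)=\mathbb E\,\mu\Big(\frac{r-S_1\cos\theta}{\sin\theta}\Big).$$
The integral of this function over $|r-s_0\cos\theta|\le\epsilon+\theta$ is at least $cp_0\theta$. Cauchy–Schwarz then gives
$$N_t\ge\frac{cp_0\theta}{\sqrt{\epsilon+\theta}}-C\theta.$$
This proves the claim when $\theta,\epsilon\le\epsilon_0$, for a small $\epsilon_0$ that does not depend on $\tau$.

*Angles $\theta\ge\epsilon_0$.* In the moment–cumulant formula for $\mathbb E[T^{k-1}\tilde w^TY]$, only the cumulant of order $k$ survives. Therefore
$$|\mathbb E[T^{k-1}\tilde w^TY]|=\Big|\kappa\sum_ju_j^{k-1}\tilde w_j\Big|\ge|\kappa|\sin\theta\cos\theta\,(\cos^{k-2}\theta-\sin^{k-2}\theta)\ge c.$$
This expectation equals $\int(k-1)r^{k-2}\operatorname{Cov}(1\{T>r\},\tilde w^TY)\,dr$, and the covariance is at most $Ce^{-cr^2}$ in absolute value. Truncating the integral and applying Cauchy–Schwarz gives $\|\operatorname{Cov}(\alpha,\tilde w^TY)\|\ge c$. The factor $e^{-t\|Z\|^2}$ changes this norm by at most $C\tau$. A small $\tau$ completes the proof.

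*Part 2.* Part 1 with $\epsilon=0$ gives $V(u)\ge c\theta/\sqrt m$. If $n\ge C_1d^{5/3}$ with $C_1\ge1$, then $\sqrt m\,\Lambda_m\le3C_1^{-1/2}$. Put $\theta_1=d^{-3}$, and apply Theorem 5.1 at the $O(\log d)$ dyadic radii between $\theta_1/4$ and $2$. For large $C_1$ we obtain, uniformly in $w$,
$$F(\theta):=\widehat V(u)-\widehat V(e_1)\ge c\theta/\sqrt m\qquad\text{for }\theta_1\le\theta\le\arccos(3/4).$$

For smaller angles, fix $w$ and $\Delta=Y_i-Y_l$. Each nonzero coordinate of $\Delta$ has absolute value at least $c$, and $\|\Delta\|\le C\sqrt d$. On $[0,\theta_1]$, the function $u^T\Delta$ therefore does not change sign. Also, $\|P_u\Delta\|$ equals $|\Delta_1|\sin\theta$ if $\Delta$ is a multiple of $e_1$, and is at least $c/2$ otherwise.

Hence $F$ is twice differentiable on $[0,\theta_1]$, with $|F''|\le Cd^2$. Since $F(0)=0$, for $0<\theta\le\theta_1$ we get
$$\frac{F(\theta)}\theta\ge\frac{F(\theta_1)}{\theta_1}-Cd^2\theta_1\ge\frac c{\sqrt d}-\frac Cd>0.\qquad∎$$

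### A.5 Proof of Proposition 5.3

*Step 1: a population covariance.* We show that there are constants $s_1,\tau>0$ such that, for $s\in[s_1/2,s_1]$, $t\in[\tau/m,2\tau/m]$ and $\|u\|_\infty\le3/4$,
$$|\operatorname{Cov}(\cos sT,e^{-t\|Z\|^2})|\ge\frac cm\sum_ju_j^{k-2}.\tag{A.9}$$

Put $z=su$. With $\omega$ as in (A.7), the covariance is the expectation of
$$\tfrac12\big[\varphi(z+\omega)+\varphi(z-\omega)\big]-\varphi(z)\varphi(\omega).$$
Suppose $\|\omega\|\le s_1\le y_0/2$. Since $z\perp\omega$, this expression equals $\varphi(z)\varphi(\omega)(e^{\mathcal E}\cosh\mathcal O-1)$, where
$$\mathcal E=\sum_j\Big[\frac{\Psi(z_j+\omega_j)+\Psi(z_j-\omega_j)}2-\Psi(z_j)-\Psi(\omega_j)\Big],\qquad\mathcal O=\sum_j\frac{\Psi(z_j+\omega_j)-\Psi(z_j-\omega_j)}2.$$

Let $M_j=\max(|z_j|,|\omega_j|)$ and $Q=\sum_jz_j^2\omega_j^2M_j^{k-4}\le s_1^k$. By the binomial theorem, an even monomial $y^l$ contributes between $z_j^2\omega_j^2M_j^{l-4}$ and $2^l$ times that amount to the $j$th bracket. It contributes at most $2^l|z_j\omega_j|M_j^{l-2}$ in absolute value to the $j$th term of $\mathcal O$. For small $s_1$, we get
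$$Q/2\le\mathcal E/\lambda_k\le CQ,\qquad\mathcal O^2\le CQ\sum_jM_j^k\le Cs_1^kQ,\qquad\varphi(z)\varphi(\omega)\ge1/2.$$
Thus the expression divided by $\lambda_k$ is at least $Q/8\ge\frac18\sum_jz_j^{k-2}\omega_j^2$.

Fix such an $s_1$. We have $\mathbb E\omega_j^2=2t(1-u_j^2)\ge7t/8$. For small $\tau$, $\Pr(\|\omega\|>s_1)\le e^{-cm/\tau}$, and hence $\mathbb E[\omega_j^2;\|\omega\|\le s_1]\ge t/2$. The covariance therefore has absolute value at least
$$\frac{c\tau}m\sum_ju_j^{k-2}-2e^{-cm/\tau}.$$
Since $\sum_ju_j^{k-2}\ge m^{2-k/2}$, a small constant $\tau$ gives (A.9) for every $m\ge2$.

*Step 2: its empirical version.* Let $f=\cos sT$ and $g=e^{-t\|Z\|^2}-e^{-tm}$. The empirical covariance is $1-1/n$ times the U-statistic with kernel $\frac12(f-f')(g-g')$.

We have $\|Z\|^2-m=\|Y\|^2-m-T^2$ and $|T|\le\nu\sqrt m$. It follows that $g$ and its difference quotients in $(u,tm)$ have $\psi_2$ norms at most $C/\sqrt m$. So the kernel and its difference quotients in $(u,s,tm)$ have $\psi_1$ norms at most $C/\sqrt m$.

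By (F1) and (F6), the uniform deviation of the U-statistic is overwhelmingly at most $C\sqrt{d/(nm)}$. Insert this and (A.9) into the empirical form of (A.8). For all $u$ with $\|u\|_\infty\le3/4$, we obtain
$$m^{-3/4}\sum_ju_j^{k-2}\le C\sqrt{\widehat V^B(u)}+Cm^{-1/4}\sqrt{d/n}.\tag{A.10}$$

*Step 3: comparison with a source.* At $u=e_1$, the variable $\chi$ is centered, $\|\alpha\|\le C$, and $\|\beta\|\le Cm^{1/4}$. Apply (F3) to $\alpha$, $\beta$ and $\chi$, using (A.6) for $\chi$. By (A.5) and $n\ge d^2$, overwhelmingly,
$$\sqrt{\widehat V^B(e_1)}\le C\Big(\frac{m^{1/4}}{\sqrt n}+m^{-1/4}\sqrt{\frac dn}+\frac{m^{1/4}d}n\Big)\le Cm^{-1/4}\sqrt{\frac dn}.$$
By (A.3) and minimality, $\sqrt{\widehat V^B(\widehat u)}$ obeys a bound of the same order. Substitution into (A.10) proves the proposition. ∎

### A.6 Proof of Theorem 5.4

We will choose small constants $\eta$ and $\gamma$, in that order. Let $x=\lceil\gamma d\rceil$. Split the coordinates into blocks $J_0,J_1,J_2$ with $|J_0|=|J_1|=x$ and $|J_2|\ge2d/3$. For a unit vector $v$ supported on $J_0$, consider the $2^x$ directions
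$$u_\sigma=\frac{v+\eta\sigma/\sqrt x}{\sqrt{1+\eta^2}},\qquad\sigma\in\{-1,1\}^{J_1}.$$
Put $M(u)=\|\mathbb E[\alpha\otimes Z]\|^2$. Below, $d$ is large in terms of $\eta$ and $\gamma$, and constants depend on $\gamma$ only when so indicated.

**Lemma A.1.** There is a deterministic $v$ with $\|v\|_\infty\le2/\sqrt x$ such that, for all $\sigma$ and all $\eta\le1$,
$$V(u_\sigma)\le C_\gamma d^{5/2-k},\qquad M(u_\sigma)\le C_\gamma d^{2-k}.$$

*Proof.* We use generic coefficients to suppress lattice effects, an idea found in Klartag and Sodin (2012). Let $\xi_j$, $j\in J_0$, be independent and uniform on $[1,2]$. Since $\Pr(|S-S'|\ge1)\ge c$, for $|y|\ge y_0/12$ we have
$$\mathbb E|\phi(y\xi_j)|^2\le\mathbb E\left|\frac{\sin(y(S-S')/2)}{y(S-S')/2}\right|\le1-c.$$
The function $\phi$ is $1$-Lipschitz. Hoeffding's inequality on a grid of $O(d^k)$ points therefore gives a realization with
$$\frac1x\sum_{j\in J_0}|\phi(y\xi_j)|\le1-c_1\qquad\text{for all }y_0/12\le|y|\le d^k.\tag{A.11}$$

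Take $v=\xi/\|\xi\|$ and $u=u_\sigma$, and write $\tau=td$. When $t\le d^{-1/2}$, the event $\|\omega\|_\infty\le\min(y_0,c_1)/2$ fails with probability at most $e^{-c\sqrt d}$. We bound $I(s,t)$ in three regions.

(a) Let $t\le d^{-1/2}$ and $|s|\le y_0\sqrt x/4$. On that event, the bounds on $\Psi$ and $\Psi''$ give
$$|\varphi(su+\omega)-\varphi(su)\varphi(\omega)|\le Ce^{-(s^2+\|\omega\|^2)/4}\sum_j|su_j\omega_j|\,(|su_j|+|\omega_j|)^{k-2}.$$
We have $|u_j|\le C_\gamma/\sqrt d$ and $\mathbb Ee^{-\|\omega\|^2}=(1+4t)^{-(d-1)/2}\le e^{-c\tau}$. By the Cauchy–Schwarz and Minkowski inequalities,
$$I(s,t)\le I_0(s,t)+Ce^{-c\sqrt d},\qquad I_0=C_\gamma d^{2-k}s^2\tau(s^2+\tau)^{k-2}e^{-c(s^2+\tau)}.$$

(b) Let $t\le d^{-1/2}$ and $y_0\sqrt x/4<|s|\le d^k$. On the same event, (A.11) and the arithmetic–geometric mean inequality bound both $|\varphi(su+\omega)|$ and $|\varphi(su)|$ by $e^{-cx}$. So $I\le Ce^{-c\sqrt d}$.

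(c) Let $t>d^{-1/2}$. By (2.1), $I\le4\mathbb Ee^{-tb_u^2}$. By (A.1), $\Pr(b_u^2<d)\le Ce^{-cd}$. So again $I\le Ce^{-c\sqrt d}$.

Bounding a covariance by the two variances gives, everywhere, $I\le CI_1$ with $I_1=\min(1,s^2)\min(1,\tau)$. Taking a geometric mean of the bounds, we obtain
$$I\le I_0+Ce^{-c\sqrt d}\,I_1^{3/4}+CI_1\,1\{|s|>d^k\}.$$
The measure in (A.7) is $\sqrt d\,s^{-2}\tau^{-3/2}\,ds\,d\tau$. Each of the three terms has integral at most $C_\gamma d^{5/2-k}$.

For the second claim, (A.8) gives $M(u)=\pi^{-1}\int\|P_u\nabla\varphi(su)\|^2s^{-2}ds$. For $s$ as in (a), the component $-su$ of $\nabla\log\varphi(su)$ is removed by $P_u$, so
$$\|P_u\nabla\varphi(su)\|\le e^{-s^2/4}\big\|(\Psi'(su_j))_j\big\|\le C_\gamma d^{1-k/2}|s|^{k-1}e^{-s^2/4}.$$
For $s$ as in (b), each partial derivative retains all but one factor of $\varphi$, so the norm is at most $C\sqrt d\,e^{-cx}$. For $|s|>d^k$ it is at most $C$ by Bessel's inequality. Integration proves the claim. ∎

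Fix this $v$. Let $\Gamma_{il}=\sum_{j\in J_2}Y_{ij}Y_{lj}$. Let $Z^\circ$ be the restriction of $Z$ to $J_0\cup J_1$, and put $\Gamma^\circ_{il}=\langle Z_i^\circ,Z_l^\circ\rangle$. By (A.2), for $u=u_\sigma$,
$$\widehat V^U(u)=-\frac{\widehat D^U(a_u,\Gamma)}{\sqrt{2d}}-\frac{\widehat D^U(a_u,\Gamma^\circ)}{\sqrt{2d}}+\widehat D^U(a_u,\rho_u).\tag{A.12}$$
We choose $\sigma$ to make the first term negative, and then bound the other two.

**Step 1: linearization.** Consider symmetric $n\times n$ matrices with zero diagonal. Let $\Pi$ be the orthogonal projection onto those with zero row sums. For $i\ne l$, with dots denoting sums,
$$(\Pi A)_{il}=A_{il}-\frac{A_{i\cdot}+A_{l\cdot}}{n-2}+\frac{A_{\cdot\cdot}}{(n-1)(n-2)}.$$
Then $\widehat D^U(a,b)=\langle\Pi a,b\rangle_F/(n(n-3))$ (Székely and Rizzo, 2014; Huo and Székely, 2016). The formula for $\Pi$ also gives
$$\|\Pi A\|_F^2\ge\|A\|_F^2-\frac2{n-2}\sum_iA_{i\cdot}^2.\tag{A.13}$$
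If $A$ depends only on the blocks $J_0$ and $J_1$, then conditionally on them, (F2) gives
$$\|\langle\Pi A,\Gamma\rangle_F\|_p\le C\|A\|_F(\sqrt{pd}+p).\tag{A.14}$$

Let $r_i$ be the rank of $v^TY_i$, with ties broken by index. Put $s_{il}=\operatorname{sgn}(r_i-r_l)$ and $G_i=\sigma^TY_i/\sqrt x$. Then
$$\sqrt{1+\eta^2}\,a_u(Y_i,Y_l)=a_v(Y_i,Y_l)+\eta\,s_{il}(G_i-G_l)+F_{il},$$
where
$$|F_{il}|\le2\eta|G_i-G_l|\;1\{a_v(Y_i,Y_l)\le\eta|G_i-G_l|\}.$$

For fixed $\sigma$, the square of the last bound has $\psi_1$ norm at most $C\eta^2$. By (F4) and the independence of the blocks, its mean is at most $C\eta^2(\eta+x^{-1/2})$. Thus (F1) and (F6), with $p=x$, give $\max_\sigma\|F\|_F\le Cn\eta^{3/2}$ with high probability. By (A.14) and (F6), with high probability,
$$\max_\sigma|\langle\Pi F,\Gamma\rangle_F|\le C\eta^{3/2}n\sqrt{dx}.\tag{A.15}$$
Also $\langle\Pi a_v,\Gamma\rangle_F=O_P(n\sqrt d)$.

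**Step 2: choice of the signs.** Let $A^{(i)}$ have entries $s_{il}$ in positions $(i,l)$ and $(l,i)$, and zeros elsewhere. The matrix $(s_{il}(G_i-G_l))$ equals $\sum_iG_iA^{(i)}$. The linear term therefore contributes $\eta\sum_iG_iw_i$, where
$$w_i=\langle\Pi A^{(i)},\Gamma\rangle_F.$$
The vector $w\in\mathbb R^n$ does not depend on the block $J_1$.

Given the block $J_0$, we can write $w=\sum_{j\in J_2}w^{(j)}$ with i.i.d. centered summands. Their covariance matrix is $\Sigma_{ii'}=2\langle\Pi A^{(i)},\Pi A^{(i')}\rangle_F$.

Since $\|\sum_ig_iA^{(i)}\|_F^2=\sum_{i,l}(g_i-g_l)^2\le2n\|g\|^2$, we have $\|\Sigma\|_{\rm op}\le4n$. The $i$th row of $A^{(i)}$ has sum $2r_i-n-1$, and the other rows have sum $\pm1$. So (A.13) gives
$$\tfrac12\operatorname{tr}\Sigma\ge2n(n-1)-\frac2{n-2}\Big(\frac{n^3}3+n^2\Big)\ge n^2.$$
Thus $\mathbb E\|w\|^2\ge\frac43dn^2$. By (F2), $\mathbb E\|w^{(j)}\|^4\le Cn^4$, whence
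$$\operatorname{Var}\|w\|^2\le d\,\mathbb E\|w^{(j)}\|^4+2d^2\|\Sigma\|_F^2\le C(dn^4+d^2n^3).$$
By Chebyshev's inequality and (A.14), with high probability,
$$\|w\|\ge n\sqrt d,\qquad\|w\|_\infty\le C\sqrt{nd}\,\log n.$$

Condition on the blocks $J_0$ and $J_2$, and assume these two bounds. Put $\bar w=w/\|w\|$. For $j\in J_1$, define
$$N_j=\sum_i\bar w_iY_{ij},\qquad\widehat\sigma_j=\begin{cases}1,&N_j\ge0,\\-1,&N_j<0.\end{cases}$$
The $N_j$ are i.i.d. with variance one and bounded fourth moment, so $\mathbb E|N_j|\ge c$. For $\sigma=\widehat\sigma$, with high probability,
$$\sum_iG_iw_i=\frac{\|w\|}{\sqrt x}\sum_{j\in J_1}|N_j|\ge cn\sqrt{dx}.$$
Fix $\eta$ so small that $c\eta$ is at least twice the coefficient $C\eta^{3/2}$ in (A.15). Then, with high probability,
$$\widehat D^U(a_{u_{\widehat\sigma}},\Gamma)\ge c_2\sqrt{dx}/n,\tag{A.16}$$
where $c_2$ does not depend on $\gamma$.

The selected direction has no large projections. Indeed, deleting the $i$th term of $N_j$ can change $\widehat\sigma_j$ only if $|N_j|\le\nu|\bar w_i|$. So (F4) gives
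$$|\mathbb E[\widehat\sigma_jY_{ij}]|\le C\|\bar w\|_\infty\le C\log n/\sqrt n.$$
The variables $\widehat\sigma_jY_{ij}$, $j\in J_1$, are conditionally independent and bounded. Apply Hoeffding's inequality to them and to $v^TY_i$. With high probability,
$$\max_i|u_{\widehat\sigma}^TY_i|\le\log n.\tag{A.17}$$

**Step 3: the second term.** Since $|\Gamma^\circ_{il}|\le Cx$, the comparison of estimators gives, on $\Omega_0$,
$$-\widehat D^U(a_u,\Gamma^\circ)\le\|P_n(\alpha\otimes Z^\circ)-P_n\alpha\otimes P_nZ^\circ\|^2+Cx/n.$$

Fix $\sigma$. We have $|\alpha_r|\le C(1+|T|)/(1+|r|)$. Apply (F1) and (F6) on a $\frac12$-net of the sphere of $\mathbb R^{2x}$. This shows that $\|(P_n-\mathbb E)(\alpha_rZ^\circ)\|$ has $L_x$ norm at most $C\sqrt{x/n}/(1+|r|)$. Squaring and integrating over $r$, Minkowski's inequality bounds the $L_x$ norm of $\|(P_n-\mathbb E)(\alpha\otimes Z^\circ)\|$ by $C\sqrt{x/n}$.

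The same bound holds for $\|P_nZ^\circ\|$, and $\|P_n\alpha\|\le C$ on $\Omega_0$. By (F6), with high probability, for all $\sigma$,
$$-\widehat D^U(a_u,\Gamma^\circ)\le C\big(M(u)+x/n\big).\tag{A.18}$$

**Step 4: the third term.** Fix $\sigma$, and let $H$ be the symmetrization of $\frac14\square a_u\square\rho_u$. By (A.2), $\mathbb EH=V-M/\sqrt{2d}\le V$. The computation behind (A.5) gives
$$2\pi_1H=\ell_1-\ell_2-\mathbb E(\ell_1-\ell_2),\qquad\ell_1=\langle\mathbb E\chi,\chi\rangle,\quad\ell_2=\frac{\langle\mathbb E[\alpha\otimes Z],\alpha\otimes Z\rangle}{\sqrt{2d}}.$$

As in the proof of (A.6), $\|\ell_2\|_{\psi_1}\le C\sqrt{M/d}$. By (A.6), $\mathbb E\ell_1^2\le CV/\sqrt d$. For even $j$,
$$\mathbb E\ell_1^j=\big\langle(\mathbb E\chi)^{\otimes j},\mathbb E[\chi^{\otimes j}]\big\rangle\le V^{j/2}(\mathbb Eh^j)^{1/2}\le(CVj)^{j/2},$$
so $\|\ell_1\|_{\psi_2}\le C\sqrt V$. Splitting at $|\ell_1|=\sqrt V\log d$ gives, for all $j\ge2$,
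$$\mathbb E|\ell_1|^j\le j!\,\frac{CV}{\sqrt d}\,\big(C\sqrt V\log d\big)^{j-2}.$$
Apply (F1) and (F6) with $p=x$. With high probability, for all $\sigma$,
$$|P_n\pi_1H|\le C\Big(\sqrt{\frac{Vx}{n\sqrt d}}+\frac{\sqrt V\,x\log d}n+\sqrt{\frac{Mx}{nd}}\Big)\le C\Big(V+\frac M{\sqrt d}+\frac x{n\sqrt d}\Big).\tag{A.19}$$
The last step uses $x\sqrt d\log^2d\le n$.

It remains to bound $R_n(H)$. Let $L=\log^4n/\sqrt d$ and $\bar H=H\,1\{|H|\le L\}$. By (A.1), $\|\bar H\|_2\le C/\sqrt d$. So (F5) and (F6) give, with high probability,
$$\max_\sigma|R_n(\bar H)|\le\frac{Cx}n\Big(\frac1{\sqrt d}+L\sqrt{\frac xn}\Big)\le\frac{Cx}{n\sqrt d}.\tag{A.20}$$

Call $y$ *regular* for $u$ if $|u^Ty|\le\log n$ and $\big|\|y\|-\sqrt d\big|\le\log n$. For such $y$, both $a_u(y,Y')$ and $|\delta_u(y,Y')|$ are at most $C\log n$ plus a variable of bounded $\psi_2$ norm. We also have
$$|H|\le\frac C{\sqrt d}\,\max a_u\cdot\max\delta_u^2\le Cd,$$
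where the maxima run over the six pairs of arguments. So $|H|>L$ requires one of these sub-Gaussian variables to exceed $c\log^{4/3}n$. Consequently,
$$|\mathbb E[H-\bar H\mid Y_1=y]|\le n^{-2}\ \text{ for regular }y,\qquad|\mathbb E[H-\bar H]|\le n^{-2}.$$
These are deterministic statements, valid for every $\sigma$.

Now take $\sigma=\widehat\sigma$. By (A.17) and Hoeffding's inequality, with high probability all $Y_i$ are regular and $\big|\|Y_i-Y_l\|-\sqrt{2d}\big|\le\log n$ for all $i\ne l$. Then $H=\bar H$ on all quadruples of distinct indices, and hence $R_n(H)=R_n(\bar H)+O(n^{-2})$. With (A.19) and (A.20), this gives
$$\widehat D^U(a_u,\rho_u)\le C\Big(V+\frac M{\sqrt d}+\frac x{n\sqrt d}\Big)\qquad\text{at }u=u_{\widehat\sigma}.\tag{A.21}$$

**Step 5: conclusion.** Insert (A.16), (A.18), (A.21) and Lemma A.1 into (A.12). With high probability,
$$\widehat V^U(u_{\widehat\sigma})\le\frac{-c_2\sqrt{dx}+Cx}{n\sqrt{2d}}+C_\gamma d^{5/2-k}.$$
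Neither $c_2$ nor $C$ depends on $\gamma$. Choosing $\gamma$ with $C\sqrt\gamma\le c_2/4$ proves the theorem. ∎

### A.7 Proofs of Corollaries 6.1 to 6.3

*Corollary 6.1.* We have $\min V=V(e_1)=0$. Since $\widehat V^B\ge0$, (A.3) gives $\min\widehat V\ge-C\sqrt d/n$. By Theorem 5.1 and (A.3), $\widehat V(e_1)\le C\sqrt d/n$ with high probability. This proves the upper bound. The lower bound follows from Theorem 5.4 and (A.4). ∎

*Corollary 6.2.* By (F1) and (F6), $\sup_u|\bar a_u-\mathbb Ea_u|\to0$ in probability. By the central limit theorem, $\mathbb Ea_u\to2/\sqrt\pi$ uniformly over $\|u\|_\infty\le C/\sqrt d$. For the direction $u$ of Theorem 5.4, (A.4) therefore gives
$$\widehat V^B(u)-\min_j\widehat V^B(e_j)\le\frac{\sqrt d}n\Big(-c+\sqrt2\Big(\frac2{\sqrt\pi}-\mathbb E|S-S'|\Big)+o_P(1)\Big).$$
The right side is negative with high probability, and the argument of Section A.2 applies.

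For existence, let $g$ be the standard normal density and $\varrho(y)=\int|y-y'|g(y')\,dy'$. Since $\varrho''=2g$, the functions $1,y^2,\dots,y^k,\varrho$ are linearly independent on $[-1,1]$. Choose a bounded even $f$ supported there that is orthogonal to $1,y^2,\dots,y^{k-2}$ and has $\int fy^k=\int f\varrho=1$.

For small $\epsilon>0$, the function $g+\epsilon f$ is a density of order $k$. Its mean absolute difference is $2/\sqrt\pi+2\epsilon+O(\epsilon^2)>2/\sqrt\pi$. Its Gauss quadrature rules are symmetric, finitely supported probability laws that match any given number of its moments. They converge to it by the method of moments, so a rule with enough nodes has the required properties. ∎

*Corollary 6.3.* There is a smooth, even, compactly supported density with Gaussian moments up to order $k-2$. Indeed, the vectors of moments of orders $2,4,\dots,k-2$ of such densities form a convex set. This set is dense among the corresponding vectors of all symmetric laws, so it contains their interior. The Gaussian vector is interior, because a nonzero nonnegative polynomial has positive Gaussian mean.

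Let $\zeta$ have this density, and let $S^\circ$ be an independent, finitely supported source of order $k$. Put $S=\sqrt{1-\epsilon^2}\,S^\circ+\epsilon\zeta$. For all small $\epsilon$, this source has order $k$, and the bounds on $\nu$ and $|\kappa|$ are uniform in $\epsilon$. It also puts a fixed mass on an interval of length $C\epsilon$.

By Theorem 5.4 and (A.4), with high probability $\min\widehat V\le-c_3\sqrt d/n$ for $d^{5/3}\le n\le c_0d^{k-2}$. Here $c_0$ and $c_3$ do not depend on $\epsilon$.

For $c_0d^2/2\le n\le e^d$, we have $\Lambda_d\le Cn^{-1/2}$. Apply Theorem 5.1 at the dyadic radii above $1/n$, together with Proposition 5.2(1). With high probability, on the cap of every $e_j$,
$$\widehat V(u)-\widehat V(e_j)\ge\frac{c\,\theta^2}{(\theta+\epsilon)\sqrt d}-\frac{C(\theta+1/n)}{\sqrt n}.\tag{A.22}$$
The right side is positive for $\theta\ge\epsilon$. For $\theta\le\epsilon$, minimizing a quadratic shows that it is at least $-C\epsilon\sqrt d/n-Cn^{-3/2}$. Fix $\epsilon$ with $C\epsilon\le c_3/2$. Part 1 then follows as in Section A.2.

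If $n\ge C_0d^{k-2}$, Proposition 5.3 places $\widehat u$, up to sign, in a cap. The left side of (A.22) is nonpositive at $\widehat u$, which forces $\theta\le C\sqrt{d/n}$. ∎

### A.8 Proof of Proposition 7.1

Let $p_0$ be the smallest atom of $S$. Suppose $u$ has two nonzero coordinates, and condition on all the other sources. A sum of two $q$-element sets of reals has at least $2q-1>q$ elements. So $u^TY$ takes more than $q$ values, each with conditional probability at least $p_0^2$.

Hence any union of $q$ hyperplanes orthogonal to $u$ has probability at most $1-p_0^2$. Unions of $q$ hyperplanes form a class of VC dimension at most $C_qd$. By the Vapnik–Chervonenkis theorem, for $n\ge Cd$ and with probability at least $1-e^{-d}$, none of these unions contains the whole sample. ∎
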